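# The Approximability of the γ-Connected Assignment Problem on Square Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the γ-connected assignment problem each vertex of a graph receives one of $k$ colors, and color $q$ may form at most $\gamma_q$ connected components. We study the version that maximizes a non-negative profit, with $k$ fixed and the bounds $\gamma_q$ given in the input. The best single color yields a fraction $1/k$ of the optimum. We show that on square grids a fraction $\Omega(1/\sqrt k)$ can be obtained in polynomial time. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, this order is best possible, even if the bounds $\gamma_q$ may be exceeded by any constant factor. Assuming only P ≠ NP, we show that for every sufficiently large fixed $k$ there is no polynomial-time approximation scheme on square grids, and hence none on planar graphs. Both hardness results use large values of $\gamma_q$. They rest on a simulation of arbitrarily many colors by words over $k$ colors.

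**Keywords:** Assignment, Connectivity, Grid Graphs, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

Consider a connected graph $G=(V,E)$ on $n$ vertices, colors $K=\{1,\dots,k\}$, positive integers $\gamma_1,\dots,\gamma_k$, and a rational profit $p_{vq}\ge0$ for giving color $q$ to vertex $v$. In an assignment of colors to vertices, a *region* is a connected component of the subgraph induced by one color. The assignment is *γ-connected* if each color $q$ has at most $\gamma_q$ regions. **Max γ-CAP** asks for a γ-connected assignment of largest total profit.

The problem is due to Poggi de Aragão and Uchoa [16], who state it with costs. They prove NP-hardness, solve it on trees for fixed $k$, and test exact methods, mostly on square grids. They point out that in applications the graph is usually planar and the colors are few. The cost form admits no approximation ratio on planar graphs unless P = NP, since deciding whether cost zero is attainable is NP-hard already for two colors [8]. So we work with profits, as in the following variant of their agricultural application.

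**Example 1** *A square field is divided into plots, and the return of each of $k$ crops on each plot is known. Crop $q$ may occupy at most $\gamma_q$ contiguous pieces. Sowing the best single crop everywhere earns at least $1/k$ of the optimal return. How much more can be guaranteed in polynomial time?*

Maximization problems on planar graphs with a fixed number of labels usually have approximation schemes, obtained by cutting the graph into simple pieces (Baker [2]). We show that Max γ-CAP behaves very differently. For fixed $k$, on square grids:

1. If $k$ is large enough, there is no polynomial-time approximation scheme unless P = NP (theorem 2).
2. Under the Small-Set Expansion Hypothesis, it is NP-hard to guarantee more than a fraction $O(1/\sqrt k)$ of the optimum, even with a constant factor more regions than allowed (theorem 3).
3. A fraction $\Omega(1/\sqrt k)$ can be guaranteed in polynomial time, for every vector $\gamma$ (theorem 4).

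Under that hypothesis and P ≠ NP, the answer to example 1 is therefore $\Theta(1/\sqrt k)$. The two negative results apply to planar graphs in general, but they need $\gamma$ to be part of the input. The algorithm is proved only for square grids.

Earlier approximation results mostly concern convex recoloring, in which all $\gamma_q=1$ and one minimizes the weight of the vertices that lose a preferred color. That problem is NP-hard on grids for every fixed $k\ge2$ (Campêlo et al. [4]). It is hard to approximate within $n^{1-\varepsilon}$ on bipartite graphs (Moura and Wakabayashi [13]), and approximable within $2+\varepsilon$ at bounded treewidth (Kammer and Tholey [9]). Lin, Moura and Leus [10] review this literature and give exact methods for the profit form.

The closest work to our reductions is that of Chuzhoy, Kim and Nimavat [6] on node-disjoint paths in grids. We take from it the idea that widely spaced terminals in a grid can encode a non-planar partitioning problem, with separators used in the analysis. There each terminal pair acts as a color, so the number of colors is unbounded. We know of no earlier result that excludes an approximation scheme for planar Max γ-CAP with fixed $k$, or that gives a guarantee of larger order than $1/k$ on grids.

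Section 2 builds the instances that simulate many colors with $k$. Section 3 derives the two hardness results from them. Section 4, which is independent of the previous two, presents the algorithm. We write $[a]=\{1,\dots,a\}$, logarithms are to base 2, and $c_1,c_2,c_3\ge1$ are absolute constants.

## 2 A Class of Hard Instances

### 2.1 Walls

Let $\tau\ge2$ and $m$ be positive integers and let $L=\tau m$. Each of $N$ *symbols* $\sigma\in[N]$ is represented by a word $w_\sigma\in K^L$, to be chosen later. A *letter* is a pair $(\sigma,z)\in[N]\times[L]$.

**Definition 1** *A **wall** is a vertical path of $2L$ grid vertices, together with a list of one or two symbols. Its $2z$-th vertex from the bottom is its $z$-th **site**. This site has profit 1 for the colors $w_\sigma(z)$ with $\sigma$ in the list.*

Our instances consist of walls in distinct columns of a square grid of side at least $4NL$. Every wall occupies rows $2NL+1,\dots,2NL+2L$. All profits not specified in definition 1 are zero.

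Given an assignment, the letter $(\sigma,z)$ *explains* the $z$-th site of a wall if $\sigma$ is in the wall's list and the site has color $w_\sigma(z)$. A site is *profitable* if some letter explains it. The profit of the assignment is the number of profitable sites.

Good assignments are obtained by running many parallel regions across the grid.

**Lemma 1** *Let $\sigma_1,\dots,\sigma_b$ be symbols, $b\le N$. Give each wall an index $j\in[b]$, so that consecutive walls, in columns $x,x'$ and with indices $j,j'$, satisfy $2L|j-j'|\le|x-x'|$. Then there is an assignment in which the sites of each wall of index $j$ spell $w_{\sigma_j}$. In it, each color has at most as many regions as it has occurrences in the concatenation $w=w_{\sigma_1}\cdots w_{\sigma_b}$.*

**Proof:** Choose integers $o(x)\in[0,2L(b-1)]$ with $|o(x+1)-o(x)|\le1$, such that $o(x)=2L(j-1)$ in the column of each wall of index $j$. Define the level of vertex $(x,y)$ as $\lceil (y-2NL+o(x))/2\rceil$, truncated to the range $[1,bL]$. Give level $\ell$ the color $w(\ell)$.

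The $z$-th site of a wall of index $j$ has level $(j-1)L+z$, as required. Level $\ell$ meets column $x$ in an interval containing rows $2NL+2\ell-o(x)-1$ and $2NL+2\ell-o(x)$. These intervals share a row in consecutive columns, so each level is connected. ∎

This assignment spends one region per letter. The rest of the section shows that, for suitable words, no assignment is much more economical.

### 2.2 Two Consequences of Planarity

We use two forms of the separator theorem of Lipton and Tarjan [11, 12]. Consider a planar graph with $\nu$ vertices and maximum degree at most 4.

**(S1)** If $r$ vertices are marked, the vertex set can be split into two sides, with $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ marked vertices, joined by $O(\sqrt\nu)$ edges. (Take a separator of size $O(\sqrt\nu)$ leaving at most half of the marks on each side, and distribute its vertices.)

**(S2)** For every $\rho\ge1$, one can delete $O(\nu/\sqrt\rho)$ vertices so that each remaining component has at most $\rho$ vertices.

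Fix an assignment and some disjoint paths in the grid, and let $Z$ be the set of their vertices. Inside each region meeting $Z$, take a minimal tree containing all the region's vertices in $Z$. Suppress the degree-2 vertices of this tree that are outside $Z$. The union of these trees with the paths is the *skeleton*. It is planar and has maximum degree at most 4. It has at most $2|Z|$ vertices, because all leaves of the trees lie in $Z$.

**Lemma 2** *Suppose $W$ disjoint paths, of exactly $s$ vertices each, meet at most $\Gamma$ regions. One can discard at most $W/\tau$ paths and divide the others into groups of at most $c_1\tau^2s$ paths, so that the numbers $\Gamma_i$ of regions met by the groups satisfy $\sum_i\Gamma_i\le\Gamma+W/\tau$.*

**Proof:** Apply (S2) to the skeleton with $\rho=c_1\tau^2s^2$. As $\nu\le2Ws$, at most $W/(3\tau)$ vertices are deleted if $c_1$ is large enough. Discard the paths that contain a deleted vertex, and group the others by component. A group has at most $\rho/s$ paths.

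Each deletion increases the number of pieces of the trees by at most 3. So at most $\Gamma+W/\tau$ pieces remain, and each lies in one component. Every region met by a group has a piece in that group's component. ∎

The next lemma is the source of the exponent $1/2$. Its proof adapts the encoding of graphs by recursive separators, as in Blandford, Blelloch and Kash [3].

**Lemma 3** *Mark $r\ge Mm$ sites on $M$ walls, and assume $m\ge\max\{\tau,\log(2ML)\}$. There is a catalogue of at most $(c_2\tau)^r$ partitions of the marked sites that contains, for every assignment, their partition into regions. The catalogue depends only on $\tau$ and on the marked subset of $[M]\times[L]$. It can be generated in time $(c_2\tau)^r r^{O(1)}$.*

**Proof:** Fix an assignment. The skeleton of the $M$ walls has at most $4LM\le4\tau r$ vertices. Let $h\ge0$ be the integer with $r/\tau\le2^h<2r/\tau$. Since $r\le ML$, we have $h\le m$.

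Split the skeleton recursively by (S1) for $h$ rounds. Each marked site receives an *address* of $h$ bits, and at most $\lceil r/2^h\rceil\le\tau$ marked sites share an address. By the Cauchy–Schwarz inequality, round $i$ cuts $O(\sqrt{2^i\tau r})$ edges. Since $\tau<2r/2^h$, the number of edges cut in the first $i$ rounds together is

$$O\big(r\,2^{-(h-i)/2}\big). \tag{1}$$

We define two kinds of *links*, each of which is a path in the skeleton. A wall link joins two consecutive marked sites of a wall along that wall. For tree links, order the marked sites of each tree by a depth-first traversal, and join each to the next along the tree. An edge belongs to at most one wall link and two tree links.

For a link, let $\lambda$ be $h$ minus the length of the common prefix of the addresses of its ends. If $\lambda\ge j\ge1$, the link uses an edge cut in the first $h-j+1$ rounds. By (1), there are $O(r2^{-j/2})$ such links. Summing over $j$, the values $\lambda$ of all links add up to $O(r)$.

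Given the address of one end of a link, the other address can be written with $2\lambda+1$ bits: $\lambda$ in unary, followed by the last $\lambda$ bits. Now describe the partition in two stages.

First, write the address of the first marked site of each wall, using at most $Mh\le r$ bits, and follow the wall links. This determines all addresses.

Second, for each marked site, write one bit saying whether it has a successor in its tree. If it does, write the successor's address as above. Also write a number in $[\tau]$ that identifies the successor among the marked sites with that address.

The description consists of $O(r)$ bits and at most $r$ numbers in $[\tau]$, and it determines the partition. The catalogue is obtained by decoding all such descriptions. ∎

### 2.3 Choosing the Words

Put $c_3=8ec_2$. For the rest of this section, fix $\tau\ge2$ and $k>c_3\tau^2$, and let

$$\theta=\frac{\log(c_3\tau^2)}{\log k}<1,\qquad m=\lceil6\tau k\log N\rceil .$$

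We always assume that $N$ is large in terms of the fixed parameters.

**Lemma 4** *For every fixed $M_0$, words with the following properties can be computed in time polynomial in $N$.*

*(a) Each color occurs at most $(1+1/\tau)L/k$ times in each word.*

*(b) Take any assignment and any $M$ walls, $1\le M\le M_0$. If $r\ge Mm$ distinct sites of these walls are explained by $r$ distinct letters, one for each site, then these sites lie in at least $(1-\theta)r$ regions.*

**Proof:** Choose all the values $w_\sigma(z)$ independently and uniformly in $K$. By Chernoff's bound, the expected number of pairs of a word and a color that violate (a) is at most $Nk\exp(-m/(3\tau k))\le k/N$.

A *pattern* consists of:

- the lists of $M\le M_0$ walls;
- a set of $r\ge Mm$ marked sites;
- for each marked site, a symbol from its wall's list, such that the resulting $r$ letters are distinct;
- a partition from the catalogue of lemma 3 with fewer than $(1-\theta)r$ classes.

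The pattern *occurs* if the values $w_\sigma(z)$ of its letters are constant on each class. Regions are monochromatic, so (b) holds if no pattern occurs.

As the letters are distinct, a pattern occurs with probability at most $k^{-\theta r}=(c_3\tau^2)^{-r}$. We have $N^{2M}\le2^r$ and $\binom{ML}{r}\le(e\tau)^r$. Hence the number of patterns with given $M$ and $r$ is at most

$$N^{2M}\binom{ML}{r}2^r(c_2\tau)^r\le(4ec_2\tau^2)^r .$$

The expected number of patterns that occur is thus at most $\sum_{M\ge1}\sum_{r\ge Mm}2^{-r}\le2^{2-m}$.

The two expectations add up to less than 1. There are polynomially many patterns, because $r\le M_0L=O(\log N)$. When some values $w_\sigma(z)$ are fixed, the conditional probability of each bad event is zero, a power of $1/k$, or a binomial tail. So we can fix the values one at a time without increasing the conditional expected number of bad events. At the end none of them occurs. ∎

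**Theorem 1** *For a suitable constant $M_0$, the words of lemma 4 have the following property. Take any assignment and any $W$ walls meeting at most $\Gamma$ regions. There is a set $\Lambda$ of letters with*

$$|\Lambda|\le\frac{\Gamma+W/\tau}{1-\theta}$$

*that explains all but at most $(3W+\Gamma)m$ of the profitable sites of these walls.*

**Proof:** Choose $M_0>2c_1\tau^4/(1-\theta)$. Apply lemma 2 to the walls, obtaining groups of at most $2c_1\tau^2L$ walls. Call a group *heavy* if it meets more than $T=2c_1\tau^3L$ regions. There are at most $(\Gamma+W)/T$ heavy groups, containing at most $(\Gamma+W)/\tau$ walls. These walls and the discarded ones have at most $(\Gamma+2W)m$ sites in total.

For any other group $i$, start with $\Lambda_i=\emptyset$. While some wall of the group has at least $m$ profitable sites not explained by $\Lambda_i$, mark $m$ of them. For each of these sites, add to $\Lambda_i$ one letter that explains it.

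The added letters are new, since the sites were unexplained. Those added in one step are distinct, since their positions differ. After $j$ steps we therefore have $jm$ distinct sites, on at most $j$ walls, explained by distinct letters. If $j\le M_0$, lemma 4(b) gives

$$(1-\theta)jm\le\Gamma_i\le T .$$

This is false for $j=M_0$. So the process stops earlier, with $|\Lambda_i|\le\Gamma_i/(1-\theta)$. Each wall of the group is then left with fewer than $m$ unexplained profitable sites. Take $\Lambda=\bigcup_i\Lambda_i$. ∎

## 3 Complexity of Approximation

### 3.1 An NP-Hard Gap

There is a constant $\eta\in(0,1)$ for which the following promise problem is NP-hard (see Chlebík and Chlebíková [5]).

> **Gap Vertex Cover**
> **Instance:** Cubic graph $H$ on $N$ vertices; positive integer $b\le N$.
> **Question:** Does $H$ have a vertex cover of size $b$ ("yes"), or does every vertex cover have size at least $b+\eta N$ ("no")?

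**Theorem 2** *There are constants $\varepsilon>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to find a fraction greater than $1-\varepsilon$ of the optimum of Max γ-CAP. This holds on square grids with profits in $\{0,1\}$, with $\gamma$ given in the input.*

**Proof:** Let $\tau=\lceil26/\eta\rceil$ and $k\ge k_0=\lceil(c_3\tau^2)^\tau\rceil$, so that $\theta\le1/\tau$. The symbols are the vertices of $H$, and the words are those of theorem 1. For each edge $uv$, create $L$ walls with list $\{u,v\}$. This gives $W=3NL/2$ walls, which we place $2NL$ columns apart. Set $\gamma_q=\lfloor(1+1/\tau)bL/k\rfloor$ for every $q$. The construction takes polynomial time.

Suppose $\{\sigma_1,\dots,\sigma_b\}$ is a vertex cover. Give each wall the index of a cover vertex in its list. By lemmas 1 and 4(a), some γ-connected assignment makes all $WL$ sites profitable.

Now suppose the answer is "no", and take any γ-connected assignment. It has at most $\Gamma=(1+1/\tau)bL$ regions. Theorem 1 gives a set $\Lambda$ with

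$$|\Lambda|\le\Big(1+\frac2\tau\Big)\Big(bL+\frac{5NL}{2\tau}\Big)\le bL+\frac{7NL}{\tau},$$

which leaves at most $(3W+\Gamma)m\le6NL^2/\tau$ profitable sites unexplained.

Let $C_z=\{\sigma:(\sigma,z)\in\Lambda\}$. At least $b+\eta N-|C_z|$ edges have no end in $C_z$, since adding one end of each such edge produces a cover. For each such edge, $\Lambda$ does not explain the $z$-th site of any of its $L$ walls. Summing over $z$, at least $(\eta-7/\tau)NL^2$ sites are not explained by $\Lambda$. The profit is therefore at most

$$WL-(\eta-13/\tau)NL^2\le(1-\eta/3)WL .$$

Take $\varepsilon=\eta/3$. ∎

### 3.2 A Gap of Order $\sqrt k$

For a vertex set $B$ of a regular graph on $N$ vertices, let $\mu(B)=|B|/N$. Let $\psi(B)$ be the fraction of the edges that have both ends in $B$.

The Small-Set Expansion Hypothesis of Raghavendra and Steurer [17] is the following statement. For every $\varepsilon>0$ there is a $\mu_0>0$ such that it is NP-hard to tell whether some set with $\mu(B)=\mu_0$ has $\psi(B)\ge(1-\varepsilon)\mu_0$, or all such sets have $\psi(B)\le\varepsilon\mu_0$.

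We use a consequence due to Raghavendra, Steurer and Tulsiani [18, Theorem 3.5], in the form for regular graphs stated in [1, Conjecture 2.19]. Under the hypothesis, there is an absolute constant $\alpha>0$ such that the next problem is NP-hard for every fixed integer $J\ge2$ and every fixed $\zeta>0$.

> **Gap Partition$(J,\zeta)$**
> **Instance:** Regular graph $H$ on $N$ vertices, with $N$ divisible by $J$.
> **Question:** Can the vertices be split into $J$ equal parts with at least half of the edges inside parts ("yes"), or is $\psi(B)\le\mu(B)^{1+\alpha}+\zeta$ for every vertex set $B$ ("no")?

To obtain this form, fix the parameter $\epsilon$ of the cited statement at a small constant, at most $1/4$. That statement bounds $\psi(B)-\zeta$ by the Gaussian noise stability at correlation $\rho=1-\epsilon/2$. By hypercontractivity [14], this quantity is at most $\mu(B)^{2/(1+\rho)}$.

**Theorem 3** *Assume the Small-Set Expansion Hypothesis. There is an absolute constant $C$ such that, for every sufficiently large fixed $k$, it is NP-hard to find a fraction $C/\sqrt k$ of the optimum of Max γ-CAP. This holds on square grids with profits in $\{0,1\}$, with $\gamma$ given in the input. It remains true if the output may have $\kappa\gamma_q$ regions of color $q$, for any fixed integer $\kappa\ge1$.*

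**Proof:** Let $\tau=\lfloor\sqrt{k/(2c_3)}\rfloor\ge2$, so that $1/(1-\theta)\le\log k$. Put

$$A=3\kappa k\tau\log k,\qquad \delta=4c_1\tau/J,\qquad \beta=A\tau\delta,\qquad D=\lfloor2/\delta\rfloor+1 .$$

Choose $\xi\in(0,1)$ small, then $J$ large, and then $\zeta$ small, so that

$$A\big(\xi+(2/\xi)^{1+\alpha}\beta^\alpha\big)+D\zeta\le\tau^{-3}. \tag{2}$$

All these constants depend only on $k$ and $\kappa$.

*The instance.* Let $H$ be a $d$-regular instance of Gap Partition$(J,\zeta)$. Its vertices are the symbols, and the words are those of theorem 1. Consider a vertex $u$ and a sequence of $\tau$ edges $uv_1,\dots,uv_\tau$, with repetitions allowed. The corresponding *cluster* consists of $\tau$ walls with lists $\{v_1\},\dots,\{v_\tau\}$, placed $g=2NL/J$ columns apart.

A *batch* contains one cluster for each of the $Nd^\tau$ choices. Create $W=\kappa kNL$ batches, and place all clusters side by side, $2NL$ columns apart. Set $\gamma_q=NL$ for every $q$. The size is polynomial.

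*The "yes" case.* Order all symbols so that each part is consecutive. In the cluster of $u,v_1,\dots,v_\tau$, give the $a$-th wall the index of $v_a$ if $v_a$ is in the part of $u$. Otherwise give it the index of $u$. Indices within a cluster differ by less than $N/J$, so lemma 1 applies. It gives a γ-connected assignment in which at least half of all sites are profitable.

*The "no" case.* Take an assignment with at most $\kappa\sum_q\gamma_q=W$ regions, and let $\varphi$ be its fraction of profitable sites. We prove that $\varphi\le11/\tau$.

Call a family of at most $D$ vertex sets *small* if each member has $\mu(B)\le\beta$ and $\sum_B\mu(B)\le A$. A cluster *collides* with the family if two of its walls have their symbols in the same member.

We first bound the probability of a collision. For a member $B$, let $f(u)$ be the fraction of the edges at $u$ that lead into $B$, and let $U=\{u:f(u)>\xi\}$. By regularity $\mathbb E f=\mu(B)$, so $\mu(U\cup B)\le2\mu(B)/\xi$. Two given walls of a uniformly random cluster both have their symbols in $B$ with probability

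$$\mathbb E f^2\le\xi\mu(B)+\psi(U\cup B)\le\big(\xi+(2/\xi)^{1+\alpha}\beta^\alpha\big)\mu(B)+\zeta .$$

Sum over the members and over the pairs of walls. By (2), a random cluster collides with a fixed small family with probability at most $1/\tau$.

Select one cluster from each batch, uniformly and independently. An average of $W$ independent variables in $[0,1]$ deviates from its mean by more than $1/\tau$ with probability at most $2\exp(-2W/\tau^2)$, by Hoeffding's inequality. There are at most $2^{ND}$ small families, counting each as a $D$-tuple padded with empty sets. Since $W/N\to\infty$, some selection has both of these properties:

- its fraction of profitable sites is at least $\varphi-1/\tau$;
- for every small family, at most $2W/\tau$ selected clusters collide with it.

From now on consider only these $W$ clusters. Join the walls of each cluster into one path, by horizontal segments at the top and bottom alternately. The paths are disjoint and have a common number $s\le\tau(2L+g)\le4\tau NL/J$ of vertices.

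By lemma 2, we can discard at most $W/\tau$ clusters and divide the others into groups with $\sum_i\Gamma_i\le2W$. As $\tau^2\le k$, each group has at most $c_1\tau^2s\le\delta W$ clusters. While two groups have at most $\delta W/2$ clusters each, merge them. This preserves both bounds and leaves at most $D$ groups.

Let group $i$ have $W_i$ clusters. Apply theorem 1 to its $\tau W_i$ walls, obtaining a set $\Lambda_i$ with $|\Lambda_i|\le(\Gamma_i+W_i)\log k$. Let $B_i$ consist of the symbols that have at least $m$ letters in $\Lambda_i$. Then

$$\sum_i|B_i|\le\frac{3W\log k}{m}=AN .$$

At most $A/\beta=1/(\tau\delta)$ groups have $\mu(B_i)>\beta$. Discard these too, which removes at most $W/\tau$ clusters. The remaining sets $B_i$ form a small family. Finally, discard the at most $2W/\tau$ clusters that collide with it.

We can now count the profitable sites of the selection.

- The discarded clusters number at most $4W/\tau$, so they contain at most $4LW$ sites.
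- The profitable sites not explained by the set $\Lambda_i$ of their own group number at most $\sum_i(3\tau W_i+\Gamma_i)m\le4LW$.
- In a remaining cluster of group $i$, at most one wall has its symbol in $B_i$. Each other wall has fewer than $m$ sites explained by $\Lambda_i$. This gives at most $2L$ explained sites per cluster, and $2LW$ in total.

Hence at most $10LW$ of the $\tau LW$ selected sites are profitable, and $\varphi\le11/\tau$.

An algorithm with a guarantee greater than $22/\tau=O(1/\sqrt k)$ would therefore distinguish the two cases. ∎

## 4 An Algorithm with a Guarantee of Order $1/\sqrt k$

Let $G$ be the $S\times S$ grid, let $k\ge2$, and put $t=\lceil\sqrt k\rceil$. We may assume that $\gamma_q\le n$. We also assume $S\ge6t$, since otherwise the grid has constant size.

It suffices to find disjoint connected colored sets, at most $\gamma_q$ of them of color $q$. Indeed, repeatedly giving an uncolored vertex the color of a colored neighbor creates no new region and loses no profit.

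### 4.1 Two Classes of Solutions

A *cell* is a square $\{it+1,\dots,(i+1)t\}\times\{jt+1,\dots,(j+1)t\}$ with $2\le i,j\le\lfloor S/t\rfloor-3$. Its *box* is the concentric square of side $3t$. The cells fall into nine *classes*, according to $i$ and $j$ modulo 3. The boxes of a class tile a rectangle, with at least $t$ free columns on each side.

Every vertex outside the cells lies in one of the four *border strips*, formed by the $3t$ rows or columns nearest to a side of the grid.

Both cells and border strips will be called *strips*. The *base* of a cell is its bottom row, and the base of a border strip is its side on the border. We view each strip with its base at the bottom. A strip with $w$ columns then has at least $\lfloor w/2\rfloor$ rows above it, which for a cell lie inside its box. A *family* is either a class of cells or a single border strip, so there are thirteen families.

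**Definition 2** *A **comb** is a non-empty set of columns of one strip, together with a color. Two combs **cross** if there are columns $a<b<c<d$ with $a,c$ in one and $b,d$ in the other. A **comb solution** on a family is a collection of combs in its strips, disjoint and non-crossing within each strip, with at most $\gamma_q$ of color $q$. Its value is the profit of these columns under the colors of their combs.*

**Lemma 5** *A comb solution can be turned into a γ-connected assignment whose profit is at least its value. A best comb solution on a family can be computed with $n^{O(k)}$ arithmetic operations.*

**Proof:** Extend the columns of a comb $I$ by $h(I)=\lceil(\max I-\min I)/2\rceil$ rows above the strip, and join their top ends horizontally. Two disjoint non-crossing combs either have disjoint spans, or one of them, $I'$, lies between two consecutive columns of the other, $I$. In the second case $h(I')<h(I)$. So the resulting connected sets are disjoint.

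For the optimization, consider one strip, and let $p(a,q)$ be the profit of column $a$ under color $q$. For an integer vector $0\le g\le\gamma$, let $F(a,b,g)$ be the best value on columns $a,\dots,b$ with at most $g_q$ combs of each color $q$. Let $F_q(a,b,g)$ be the best such value when column $a$ belongs to a comb of color $q$. Set $F=0$ if $a>b$, and $F_q=-\infty$ if $g_q=0$. Writing $\mathbf e_q$ for a unit vector, we otherwise have

$$F(a,b,g)=\max\big\{F(a+1,b,g),\ \max_qF_q(a,b,g)\big\},$$

$$F_q(a,b,g)=p(a,q)+\max\Big\{F(a+1,b,g-\mathbf e_q),\ \max_{a<c\le b,\ 0\le g'\le g}\big[F(a+1,c-1,g')+F_q(c,b,g-g')\big]\Big\}.$$

Here $c$ is the next column in the comb of $a$. No other comb can have columns on both sides of $c$. Finally, distribute the vector $\gamma$ among the strips by the resource allocation recursion, as in the tree algorithm of [16]. ∎

**Definition 3** *A **cable solution** on a class consists of a set $Q$ of $t$ colors and a color from $Q$ for each cell of the class. Its value is the profit of the cells under these colors.*

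The next construction uses the familiar device of parallel curves that step around prescribed locations (compare Pach and Wenger [15]).

**Lemma 6** *A cable solution can be turned into an assignment with at most one region per color, whose profit is at least its value.*

**Proof:** We run $t$ disjoint wires, one for each color of $Q$, through all boxes of the class. Use coordinates $[3t]^2$ in a box, so that the cell is $[t+1,2t]^2$. Wire $i\in[t]$ enters at $(1,i)$ and leaves at $(3t,i)$.

Suppose that the cell has the color of wire $j$. The wires $i\le j$ go straight. A wire $i>j$ follows row $i$ to column $t+1-(i-j)$ and climbs to row $2t+(i-j)$. It then crosses to column $2t+(i-j)$, descends to row $i$, and continues. These arches are nested and disjoint. The rectangle $[t+1,2t]\times[j,2t]$ contains the cell and meets only wire $j$, so we add it to that wire.

Join consecutive rows of boxes by nested U-turns in the free columns, alternately on the right and on the left. Wire $i$ continues as wire $t+1-i$, through the $(t+1-i)$-th free column counted from the boxes. Each color of $Q$ now forms one connected set. ∎

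**ALGORITHM GRID FOR MAX γ-CAP**

**Step 1** *Combs.* For each of the thirteen families, compute a best comb solution.

**Step 2** *Cables.* For each of the nine classes and each set $Q$ of $t$ colors, give every cell its most profitable color in $Q$.

**Step 3** *Output.* Take a solution of largest value among those computed, and turn it into an assignment by lemma 5 or lemma 6.

### 4.2 The Guarantee

Let $z^*$ be the value selected in step 3. Fix an optimal assignment, and let $\pi(X)$ be its profit on a vertex set $X$. From here on, regions are those of this assignment.

We use the sampling method of Clarkson and Shor [7]. The *spine* of a cell is the row of $t$ vertices just below its base. A border strip has an empty spine. The *probe* of a vertex $v$ in a strip consists of the spine and the segment of $v$'s column from the base to $v$. It has at most $3t$ vertices.

Sample each region independently with probability $1/(3t)$. Call $v$ *exposed* if its region is sampled and no other sampled region meets its probe. Then

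$$\Pr[v\text{ is exposed}]\ge\frac1{3t}\Big(1-\frac1{3t}\Big)^{3t-1}\ge\frac1{9t}. \tag{3}$$

**Lemma 7** *Let $U$ be a set of vertices in the strips of one family. Suppose that, for every region $R$, the set $R\cap U$ lies in a single strip. Then $\pi(U)\le9tz^*$.*

**Proof:** For each region with exposed vertices in $U$, form a comb of its color from the columns of those vertices. This uses at most $\gamma_q$ combs of color $q$. Exposed vertices of different regions cannot share a column, because the lower one would lie on the probe of the upper one. So the combs are disjoint.

Suppose two combs cross. Then one strip has exposed vertices $v_1,v_2,v_3,v_4$, in increasing columns, with $v_1,v_3$ in a region $R$ and $v_2,v_4$ in another region $R'$. The spine belongs to all four probes, so it avoids both regions. Add to $R$ the column segments of $v_1$ and $v_3$, and to $R'$ those of $v_2$ and $v_4$. We get two disjoint connected sets that avoid the spine.

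After the spine is deleted, the four base vertices of these columns lie in this order on one face. For a border strip it is the outer face. Disjoint paths cannot join alternating pairs on a face, so we have a contradiction. This is the obstruction expressed by the cross inequalities of [16].

We thus have a comb solution, and by (3) its expected value is at least $\pi(U)/(9t)$. ∎

Fix a class. An *incidence* is a pair formed by a cell of the class and a region that meets it.

**Lemma 8** *Each incidence can be given to its cell or to its region, so that every cell owns at most $18t$ incidences and every region owns at most 6.*

**Proof:** By Hall's theorem, it suffices to show that the number $I$ of incidences between any $a$ cells and any $b$ regions is at most $18ta+6b$.

For each such incidence, fix a vertex common to its cell and its region. Say that the incidence *survives* if this vertex is exposed. We claim that the surviving incidences form a planar bipartite graph.

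Consider a cell with at least two surviving incidences. Its spine meets no sampled region. For each surviving incidence, add to the spine the part of the chosen vertex's column that lies strictly below the first vertex of that region. The resulting set is connected, lies in the cell's box, and avoids all sampled regions. It is adjacent to the region of each surviving incidence of the cell.

Contracting these sets and the sampled regions shows that the surviving incidences of all such cells form a minor of $G$. The other cells have degree at most 1, and adding them preserves planarity. This proves the claim.

A simple planar bipartite graph has at most twice as many edges as vertices. Taking expectations and using (3),

$$\frac I{9t}\le2\Big(a+\frac b{3t}\Big),$$

which is the required bound. ∎

**Theorem 4** *For every fixed $k\ge2$, algorithm Grid runs in polynomial time on square grids. For all non-negative profits and all $\gamma$, it returns a γ-connected assignment with at least a fraction $1/(846\lceil\sqrt k\rceil)$ of the optimal profit.*

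**Proof:** Feasibility and running time follow from lemmas 5 and 6. By lemma 7, each border strip carries optimal profit at most $9tz^*$.

Fix a class and apply lemma 8. Give the incidence of a cell $X$ and a region $R$ the weight $\pi(X\cap R)$. Let $\pi_1$ be the total weight owned by regions, and $\pi_2$ the total weight owned by cells. The optimal profit on the class is $\pi_1+\pi_2$.

Let each region that owns an incidence keep its heaviest one. The union $U$ of the corresponding sets $X\cap R$ has $\pi(U)\ge\pi_1/6$. By lemma 7, $\pi_1\le54tz^*$.

For a cell $X$, let $K_X$ be the set of colors of the incidences it owns, so that $|K_X|\le18t$. Choose $Q$ uniformly among the sets of $t$ colors. Give $X$ a uniformly random color of $K_X\cap Q$, or any color of $Q$ if this set is empty.

A color $q\in K_X$ belongs to $Q$ with probability $t/k\ge1/t$. Given this event, the expected size of $K_X\cap Q$ is at most

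$$1+(18t-1)\frac{t-1}{k-1}\le1+\frac{18t-1}{t-1}\le36,$$

because $(t-1)^2\le k-1$ and $t\ge2$. By Jensen's inequality, $X$ receives color $q$ with probability at least $1/(36t)$. When it does, it earns at least the weight of its incidences of that color. So this random cable solution has expected value at least $\pi_2/(36t)$, and $\pi_2\le36tz^*$.

The nine classes and the four border strips cover the grid. Therefore

$$\pi(V)\le9(54+36)tz^*+4\cdot9tz^*=846tz^*. \qquad∎$$

The constant has not been optimized, and the bound improves on $1/k$ only for large $k$. Two cases remain open. One is whether the guarantee of theorem 4 extends to all planar graphs. The other is whether an approximation scheme exists on grids for every fixed $k$ when the numbers $\gamma_q$ are fixed as well.
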